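# How Low Can Message Passing Complexity Go? Tight Bounds under Node, Edge and Degree Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Complexity (MPC), introduced by Kemper, Wollschläger and Günnemann, measures how unlikely a GNN architecture is to solve a task when messages are randomly lost. They propose minimizing it as a design goal. We determine how small it can be when the message passing graph has $N$ nodes, $M$ edges and maximum degree $\Delta$, and the target node is not isolated. For every task that depends on node features once the topology is fixed, depth $L$ forces
$$\mathrm{MPC}=\Omega\big(\log(L+1)+L\,(N^{-1/2}+M^{-2/5}+\Delta^{-2})\big).$$
The previous proof gave a slope exponentially small in $N$. If the task needs $k$ initial features, then at every depth
$$\mathrm{MPC}=\Omega\big(\log k+k^2/N+k^{5/3}/M^{2/3}+k/\Delta^2\big).$$
Both bounds are attained up to absolute constants. The first is attained by retaining a marked node's feature, and the second by a counting task (for $2\le k\le\min(N,M)$ and $\Delta\ge3$). The terms in $N$ persist under layer-dependent message weights that sum to at most one and stay bounded away from one. On vertex-transitive graphs, we also determine the slope for marked retention from the spectrum, up to constants.

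## 1 Introduction

Virtual nodes, rewired edges and higher-order cells all change the graph on which a Graph Neural Network (GNN) passes its messages. Kemper, Wollschläger and Günnemann [1] proposed a common yardstick for these designs. In their lossy Weisfeiler–Leman test, each message survives with probability inversely proportional to the size of the receiver's neighborhood. MPC is the negative log-probability that the surviving messages determine the answer.

They bound MPC for several architectures and recommend searching for designs that lower it. How far can this search go? Their general lower bounds leave the question open. They show that retaining a feature costs $\Omega(L)$ over $L$ layers, but the constant from their proof is at most $2e^{-N}$. Their random-walk bound considers one source node at a time.

We find the optimal dependence on the size and degree of the message passing graph. The best graph within a budget has a memory of
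$$\Theta\big(\min\{\sqrt N,\ M^{2/5},\ \Delta^2\}\big)$$
layers, in the sense that MPC grows by a constant per this many layers. Random regular graphs of degree about $N^{1/4}$ meet all three limits at once.

Our contributions are:

- We prove a lower bound for every message passing graph in which the target is not isolated, in terms of the depth and the number of features the task needs (§4.1).
- We give graphs and tasks that attain its depth part and its feature part (§4.2).
- We extend the node-count bounds to non-uniform weights bounded away from one, a setting proposed as future work in [1] (§4.3).
- We determine the slope for marked retention, up to constants, on random regular graphs and on all vertex-transitive graphs (§5).

## 2 Background

**Notation.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between statements, and $\asymp$ means equality up to such constants.

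**Message passing framework.** As in [1], an architecture consists of a depth $L\ge1$ and a transformation of the input $G$ into a finite, simple, undirected graph $\tilde G$ with initial node features. The transformation keeps the original nodes and may add nodes, change edges and compute features. Standard message passing uses $\tilde G=G$.

Fix a target node $v$ that is not isolated in $\tilde G$, and let $H$ be its component. Let $N,M,\Delta$ be the number of nodes, number of edges and maximum degree of $H$. Write $d_u=\deg(u)+1$. The influence matrix has $P(u,w)=1/d_u$ if $w$ equals or is adjacent to $u$, and $P(u,w)=0$ otherwise. Our proofs use only that $H$ has no isolated node.

**Message Passing Complexity.** Initial colors are the node features. In each layer, the message from $w$ to $u$ survives independently with probability $P(u,w)$. This includes the case $w=u$. A surviving message carries the sender's color, and a lost one is replaced by a blank. The new color of $u$ is an injective hash of its own message and the multiset of its neighbors' messages.

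Let $f$ be a node-level task on a family of inputs. The final color of $v$ *determines* $f_v(G)$ if every input and node that can produce this color, under some pattern of losses, has the same task value. Then
$$\mathrm{MPC}(f_v,G)=-\log\mathbb P[\text{the final color of $v$ determines }f_v(G)].$$

## 3 Limitations of the Known Bounds

We know of two earlier lower bounds on finite MPC values that hold across architectures. Both are from [1].

The first, in their §5, concerns retaining a feature. Its proof uses that each layer must deliver at least one message. All messages of a layer are lost with probability $\prod_u(1-1/d_u)^{d_u}\le e^{-N}$, so the resulting slope is at most $2e^{-N}$. This leaves room for graphs that retain information for exponentially many layers.

The second, in their §4.2, is $\mathrm{MPC}\ge-\log P^L(v,u)$ when the task needs the feature of $u$. On the complete graph it equals $\log N$, whatever the depth and however many features are needed.

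Both bounds miss the effect of collisions. Trace the surviving messages backwards from $v$. Each node receives one message in expectation, so the trace would be a critical branching process if its branches never met. When two branches meet, they merge. Our lower bounds show that no graph can avoid enough of these mergers.

## 4 Optimal Message Passing Complexity

We first specify what it means for a task to need $k$ features. The notion is the usual certificate size, applied to the initial features of $\tilde G$.

**Definition 4.1 (Breadth).** A node set $U$ *certifies* $f_v(G)$ if $f_v(G')=f_v(G)$ for every input $G'$ such that $\tilde G'$ has the same nodes and edges as $\tilde G$ and the same features on $U$. The *breadth* is the least size of such a set, or $\infty$ if there is none.

Thus breadth at least one means that the topology of $\tilde G$ does not already determine the answer.

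### 4.1 A Lower Bound for Every Architecture

All proofs are in Appendix A.

**Theorem 4.2 (Lower bound).** Let $v$ be non-isolated and let the task have breadth at least $k\ge1$. If $\delta\ge1$ and at most $h$ nodes of $H$ have $d_u>\delta$, then
$$\mathrm{MPC}\ge c\left(\log(L+k)+\frac{L}{\delta^2+\sqrt h}+\frac{k}{\delta^2+h/k}\right).$$
In particular,
$$\mathrm{MPC}\ge c\left(\log(L+k)+\frac L{\sqrt N}+\frac L{M^{2/5}}+\frac L{\Delta^2}+\frac{k^2}N+\frac{k^{5/3}}{M^{2/3}}+\frac k{\Delta^2}\right).$$

Intuitively, there are two kinds of collision. At a node of degree about $\delta$, two branches leave and both return two steps later with probability about $\delta^{-2}$. To avoid this, the trace must stay on the $h$ nodes of high degree. But a trace that lasts $T$ layers has about $T$ branches, and each of them then meets another at rate $T/h$. This limits $T$ to about $\sqrt h$. With $M$ edges we have $h=O(M/\delta)$, and the two limits balance at $\delta=M^{1/5}$.

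The first estimate can fail at individual nodes of an irregular graph. The proof establishes it on average along the trace.

### 4.2 Matching Graphs

We use two tasks, both with standard message passing on a fixed graph $H$.

- **Marked retention.** Each node carries a bit, and exactly one node is marked. The task is to output the marked node's bit, and we evaluate it at the marked node $v$. Its breadth is $1$. Its MPC is the reachability quantity that [1] simulates for retaining information.
- **$k$-counting.** Each node carries its identifier and a bit. The task is to decide whether at least $k$ bits equal one, and we evaluate it on the all-ones input. On a graph with at least $k$ nodes, its breadth is $k$.

A graph is *within budget* $(N,M,\Delta)$ if it has no isolated node, at most $N$ nodes, at most $M$ edges and maximum degree at most $\Delta$.

**Theorem 4.3 (Tightness).**

(a) For all integers $N\ge2$ and $M,\Delta,L\ge1$, there is a graph within budget on which marked retention at depth $L$ has
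$$\mathrm{MPC}\le C\big(\log(L+1)+L\,(N^{-1/2}+M^{-2/5}+\Delta^{-2})\big).$$

(b) For all integers $2\le k\le\min(N,M)$ and $\Delta\ge3$, there are a graph within budget and a depth $L\le2k$ at which $k$-counting has
$$\mathrm{MPC}\le C\big(\log k+k^2/N+k^{5/3}/M^{2/3}+k/\Delta^2\big).$$

Together with Theorem 4.2, part (a) gives the order of the least MPC at depth $L$ over all architectures within budget and all tasks of positive breadth. Part (b) gives the order of the least MPC over all such architectures, all depths and all tasks of breadth at least $k$.

### 4.3 Non-Uniform Message Weights

Now let the message from $w$ to $u$ in layer $l$ survive with an arbitrary probability $P_l(u,w)$. The weights may be directed and may depend on the input. Given the input, the losses remain independent. For $\sigma\in(0,1]$, call the weights *$\sigma$-spread* if, for all $l$ and $u$,
$$\sum_wP_l(u,w)\le1\qquad\text{and}\qquad\sum_wP_l(u,w)^2\le1-\sigma.$$
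Normalized attention weights are $\sigma$-spread if none exceeds $1-\sigma$. The influence matrix of $H$ is $\frac12$-spread.

**Theorem 4.4 (Weighted messages).** For $\sigma$-spread weights on $N$ nodes and every task of breadth at least $k\ge1$,
$$\mathrm{MPC}\ge\max\left\{\frac{\sigma L}{20\sqrt N},\ \frac{\sigma k^2}{76N}\right\}-1.$$

Some such condition is necessary, since a self-loop of weight one retains a feature forever.

## 5 The Bounds on Concrete Graphs and Tasks

**Retaining information.** For a regular graph, define
$$p_j=\max_uP^{2j}(u,u),\qquad\beta_T=\sum_{j=2}^Tp_j,\qquad\tau=\min\{T\ge2:T\beta_T\ge1\}.$$
On a vertex-transitive graph, $p_j=\operatorname{tr}(P^{2j})/N$, so $\tau$ depends only on the spectrum.

Call an $r$-regular graph a *$b$-expander* if all its adjacency eigenvalues except the top one have absolute value at most $b\sqrt r$. There is an absolute $b$ such that a uniformly random $r$-regular graph on $N$ nodes is a $b$-expander with probability tending to one as $N\to\infty$. This holds uniformly over $3\le r\le N/2$ with $rN$ even [2, 3].

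**Theorem 5.1 (Regular graphs).** Consider marked retention on an $r$-regular graph with $N$ nodes, where $r\ge1$.

(a) On a $b$-expander, with $C_b$ depending only on $b$,
$$cL\,(r^{-2}+N^{-1/2})\le\mathrm{MPC}\le C_b\big(\log N+L\,(r^{-2}+N^{-1/2})\big).$$

(b) On a vertex-transitive graph,
$$cL/\tau\le\mathrm{MPC}\le C(\log N+L/\tau).$$

Both lower bounds hold for every task of positive breadth.

Part (a) gives the slope on the random regular graphs studied in [1]. Raising the degree helps until $r\asymp N^{1/4}$, and gains only a constant factor after that.

Part (b) separates graphs of equal degree. On a ring where each node is joined to its $r$ nearest nodes, the standard estimate $p_j\asymp1/(r\sqrt j)+1/N$ gives the slope $\Theta(r^{-2/3}+N^{-1/2})$.

On the complete graph $\tau\asymp\sqrt N$, which is optimal. Yet one step of mean aggregation on that graph makes all representations equal. At large depth, MPC therefore need not rank graphs as spectral over-smoothing theory [4] does.

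**Virtual nodes.** Add $m$ virtual nodes, wired in any way, to a graph of maximum degree $r$. Theorem 4.2 with $\delta=r+m+1$ and $h=m$ gives $\mathrm{MPC}\ge c(L+k)/(r+m)^2$. So a bounded number of virtual nodes on a bounded-degree graph leaves the slope bounded away from zero, however large the graph is.

**Combining information.** Consider the parity of $n$ input bits. Suppose that the topology of $\tilde G$ does not depend on the bits, and that each initial feature depends on at most one bit. Then the breadth is at least $n$. Every such architecture with $O(n)$ nodes has $\mathrm{MPC}=\Omega(n)$ at every depth. Complexity $O(\log n)$ requires $\Omega(n^2/\log n)$ nodes and $\Omega(n^{5/2}/\log^{3/2}n)$ edges.

## 6 Limitations & Future Work

Our results concern MPC and make no claim about the accuracy of trained networks. The constants are not optimized, and the slopes in §5 describe large depths.

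The depth and breadth bounds are each tight, but we do not determine the joint optimum for prescribed $k$ and $L$. Tightness is shown for two specific tasks, and other tasks of the same breadth may cost more. In particular, our upper bounds for retention use the mark, while our lower bounds do not.

Breadth is measured after preprocessing. A transformation that writes the answer into one feature reduces the breadth to at most one. A transformation that writes it into the topology reduces it to zero.

It remains open whether the complete graph has the asymptotically best constant in the $N^{-1/2}$ slope, and what replaces $\tau$ on general graphs.

## 7 Related Work

**Limits of GNNs.** The closest work is [1], whose definitions we use. Other analyses bound spectral contraction [4], pairwise mixing with and without virtual nodes [5, 6], communication capacity [7], or the useful depth in a sparse statistical model [8]. They concern different quantities and do not bound MPC.

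**Critical epidemics.** The backward trace is a discrete-time SIS epidemic at its mean-field threshold. For the continuous-time epidemic on the complete graph, the scale $\sqrt N$ is known [9, 10]. Our proof of the depth bound in Theorem 4.4 follows the two-phase plan of Brightwell, House and Luczak [10, §6]. Bounding an epidemic by its mean-field equations through positive correlations is standard [11], and those equations decay like $1/t$ at the threshold on regular graphs [12]. To our knowledge, the bounds for arbitrary networks, the edge exponents and the matching examples are new.

**Oriented percolation.** On lattices, collisions of random walks govern the gap between the true and mean-field critical points. This appears in work of Cox and Durrett [13], Bramson, Durrett and Swindle [14], and van der Hofstad and Sakai [15]. The scales $r^{-2}$ and $r^{-2/3}$ and the sum $\beta_T$ have counterparts there, and these motivated our definition of $\tau$. Theorem 5.1(b) concerns the decay rate, with constants uniform over all finite vertex-transitive graphs.

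## 8 Conclusion

Under node, edge and degree budgets, the least MPC of a feature-dependent task at a non-isolated node grows with depth at rate $\Theta(N^{-1/2}+M^{-2/5}+\Delta^{-2})$. Needing $k$ features has a further cost that no choice of depth removes. Regular expanders attain both limits on our reference tasks, so other message passing graphs within the same budget can gain at most a constant factor there.

## A Proofs

### A.1 The Backward Trace

Call the arc $(u,t-1)\to(w,t)$ *open* if the message from $w$ to $u$ in layer $L+1-t$ survives. For a set $A_0$, let $A_t$ be the set of nodes $w$ such that an open path leads from $A_0\times\{0\}$ to $(w,t)$. With layer-dependent weights, $P$ denotes the matrix of the step in question. Write
$$x_t(u)=\mathbb P[u\in A_t],\qquad S_t=\sum_ux_t(u)=\mathbb E|A_t|,\qquad Q_t=\sum_ux_t(u)^2.$$

The process $(A_t)$ is a Markov chain with three immediate properties.

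- **(F1)** The process started from $A_0$ is the union of the processes started from its elements.
- **(F2)** We have $x_{t+1}(w)\le\sum_ux_t(u)P(u,w)$, so $S_t$ is non-increasing.
- **(F3)** Given $A_t$, the events $\{w\in A_{t+1}\}$ are independent. If $|A_{t+1}|$ has conditional mean $\mu$, its conditional second and third moments are therefore at most $\mu^2+\mu$ and $\mu^3+3\mu^2+\mu$.

**Lemma A.1.** Let $A_0=\{v\}$. A task of breadth at least $k$ has $\mathrm{MPC}\ge-\log\mathbb P[|A_L|\ge k]$, with equality for $k$-counting. Marked retention has $\mathrm{MPC}=-\log\mathbb P[v\in A_L]$.

*Proof.* Fix the topology and the losses. By induction on the layers, the final color of $v$ depends only on the features of nodes in $A_L$, and each of these features can be read from it.

If $|A_L|<k$, then $A_L$ does not certify the answer. So some input with a different answer gives the same color under the same losses. For $k$-counting, seeing $k$ distinct identifiers with bit one determines the answer. For marked retention, the color shows the marked bit if $v\in A_L$. Otherwise flipping that bit leaves the color unchanged. ∎

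We use two elementary inequalities. Let $a_i\in[0,1]$ and $z=1-\prod_i(1-a_i)$, and let $e_j$ be the elementary symmetric polynomials in the $a_i$. Put $\varphi(x)=x+x^2/2$. Then
$$\varphi(z)\le\sum_i\varphi(a_i),\tag{1}$$
$$z\ge e_1-e_2,\qquad\text{and}\qquad z\le e_1-\tfrac23e_2\ \text{ if }e_1\le1.\tag{2}$$
For (1), note that $\varphi(a+a'-aa')\le a+a'-aa'+(a+a')^2/2=\varphi(a)+\varphi(a')$ and use induction. For (2), use the Bonferroni inequalities and $3e_3\le e_1e_2$.

### A.2 Collisions Are Unavoidable

In this subsection $A_0$ is any fixed set and $T\ge1$ is an integer.

**Lemma A.2.** For $\sigma$-spread weights on $N$ nodes,
$$\text{(i)}\ \sum_{t<T}Q_t\le\frac{3S_0}\sigma,\qquad\text{(ii)}\ S_T\le\frac{9N}{2\sigma T},\qquad\text{(iii)}\ \mathbb P[A_T\ne\emptyset]\le\frac{9S_0}{2\sigma T}.$$

*Proof.* Harris's inequality [16] states that decreasing events of independent bits are positively correlated. The event that $u\in A_t$ and $(u,t)\to(w,t+1)$ is open is increasing and has probability $x_t(u)P(u,w)$. Applying Harris's inequality to the complements gives
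$$x_{t+1}(w)\le1-\prod_u\big(1-x_t(u)P(u,w)\big).$$
Let $\Phi_t=\sum_u\varphi(x_t(u))=S_t+Q_t/2$. By (1),
$$\Phi_{t+1}\le\sum_{u,w}\varphi\big(x_t(u)P(u,w)\big)\le S_t+\frac{1-\sigma}2Q_t=\Phi_t-\frac\sigma2Q_t.$$
Since $\Phi_0=3S_0/2$, summing over $t$ proves (i).

Next, $Q_t\ge S_t^2/N\ge4\Phi_t^2/(9N)$. Hence $\Phi_{t+1}\le\Phi_t-\alpha\Phi_t^2$ with $\alpha=2\sigma/(9N)$. While the terms are positive, this gives $1/\Phi_{t+1}\ge1/\Phi_t+\alpha$. Thus $S_T\le\Phi_T\le1/(\alpha T)$, which is (ii).

Finally, let $q_s$ be the maximum over $u$ of the probability that an open path leads from $(u,T-s)$ to time $T$. Split according to the first arc. Harris's inequality and (1) give
$$\varphi(q_{s+1})\le q_s+\frac{1-\sigma}2q_s^2\le\varphi(q_s)-\frac{2\sigma}9\varphi(q_s)^2.$$
As before, $q_T\le9/(2\sigma T)$. A union bound over $A_0$ proves (iii). ∎

The next lemma limits the time that the trace spends at nodes of low degree.

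**Lemma A.3.** On a graph without isolated nodes, $B_t=\sum_ux_t(u)/d_u$ satisfies
$$\sum_{t<T}B_t\le6S_0\sqrt T.$$

*Proof.* Fix $u$. For each $w$ equal or adjacent to $u$, the path $(u,0)\to(w,1)\to(u,2)$ is open with probability
$$a_w=\frac1{d_ud_w}\le\frac1{2d_u}.$$
These paths use disjoint arcs. Put
$$y(u)=\sum_wa_w=P^2(u,u),\qquad g(u)=\max\Big\{0,\ y(u)-\frac1{2d_u}\Big\}.$$
For the numbers $a_w$, the quantity $2e_2=y(u)^2-\sum_wa_w^2$ is nonnegative and at least $y(u)\big(y(u)-\frac1{2d_u}\big)$. Hence $2e_2\ge g(u)^2$.

By (2), the process started from $u$ contains $u$ at time $2$ with probability at most $P^2(u,u)-g(u)^2/3$. It contains any other node $w$ with probability at most $P^2(u,w)$. Its expected size is therefore at most $1-g(u)^2/3$. By (F1),
$$S_{t+2}\le S_t-\tfrac13\sum_ux_t(u)g(u)^2.$$
Summing over $t$ gives $\sum_{t<T}\sum_ux_t(u)g(u)^2\le6S_0$. By Cauchy–Schwarz,
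$$\sum_{t<T}\sum_ux_t(u)g(u)\le S_0\sqrt{6T}.$$

The return probability $y(u)$ also equals $\sum_wP(u,w)/d_w$, the expected inverse degree after one step. So (F2) gives
$$B_{t+1}\le\sum_ux_t(u)y(u)\le\tfrac12B_t+\sum_ux_t(u)g(u).$$
Sum over $t$ and use $B_0\le S_0/2$ to obtain
$$\sum_{t<T}B_t\le S_0+2S_0\sqrt{6T}\le6S_0\sqrt T.\qquad∎$$

**Lemma A.4.** Suppose the graph has no isolated node and at most $h$ nodes with $d_u>\delta$. If $T\ge10^4\delta^2$, then
$$S_T\le S_0/8+24h/T.$$

*Proof.* Split $S_t$ according to whether $d_u\le\delta$. Use Cauchy–Schwarz on the nodes of high degree, followed by Lemma A.3 and Lemma A.2(i) with $\sigma=\frac12$:
$$TS_T\le\sum_{t<T}S_t\le\delta\sum_{t<T}B_t+\Big(hT\sum_{t<T}Q_t\Big)^{1/2}\le6\delta S_0\sqrt T+\sqrt{6hTS_0}.$$
Divide by $T$. Then use $6\delta/\sqrt T\le1/16$ and $\sqrt{6hS_0/T}\le S_0/16+24h/T$. ∎

The last lemma turns these bounds on the mean into tail bounds.

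**Lemma A.5.** If all row sums of the weights are at most one and $0\le\lambda\le1/(2T)$, then
$$\mathbb Ee^{\lambda|A_T|}\le e^{2\lambda S_T}.$$

*Proof.* We use the self-bounding inequality of [17], in the form given in [18, §3]. Let $F$ be a nonnegative monotone submodular set function with marginal values in $[0,1]$, and let the random set $A$ contain its elements independently. Then
$$\mathbb Ee^{\theta F(A)}\le\exp\big((e^\theta-1)\,\mathbb EF(A)\big).$$

Let $F_t(A)=\mathbb E[\,|A_T|\mid A_t=A]$. By (F1), this is an average of coverage functions, so it is nonnegative, monotone and submodular. Its marginal values are at most one by (F2). By (F3), for $0\le\theta<1$,
$$\mathbb E\big[e^{\theta F_t(A_t)}\mid A_{t-1}\big]\le\exp\big((e^\theta-1)F_{t-1}(A_{t-1})\big)\le\exp\Big(\frac\theta{1-\theta}F_{t-1}(A_{t-1})\Big).$$
Applying $\theta\mapsto\theta/(1-\theta)$ to $\lambda$ a total of $T$ times gives $\lambda/(1-T\lambda)\le2\lambda$. Since $F_T(A_T)=|A_T|$ and $F_0(A_0)=S_T$, the claim follows. ∎

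### A.3 The Lower Bounds

Take $A_0=\{v\}$ and use Lemma A.1 throughout. We may assume $k\le N$, since otherwise $\mathrm{MPC}=\infty$.

**Proof of Theorem 4.2.**

*Depth.* Let $T=\lceil10^4(\delta^2+\sqrt h)\rceil$ and
$$V(A)=\frac{|A|}T+\frac{\mathbf 1[A\ne\emptyset]}{72}.$$
For nonempty $A$, Lemmas A.4 and A.2(iii) give
$$\mathbb E[V(A_{s+T})\mid A_s=A]\le\frac{|A|}{8T}+\frac{24h}{T^2}+\frac{9|A|}{72T}\le\frac{V(A)}4.$$
For $A=\emptyset$ the conditional expectation is zero. Since $V(\{v\})\le2/72$, we get $\mathbb P[A_L\ne\emptyset]\le2\cdot4^{-\lfloor L/T\rfloor}$. Hence $\mathrm{MPC}\ge L/T-2$.

*Breadth.* Now let $T=\lceil10^4(\delta^2+h/k)\rceil$, $\lambda=1/(2T)$ and $\psi_s=\log\mathbb Ee^{\lambda|A_s|}$. Lemma A.5 gives $\psi_s\le2\lambda$ for $s<T$. Apply Lemmas A.5 and A.4 conditionally on $A_s$, and then Jensen's inequality:
$$\psi_{s+T}\le\log\mathbb E\exp\Big(\frac{\lambda|A_s|}4+\frac{48\lambda h}T\Big)\le\frac{\psi_s}4+\frac{\lambda k}4.$$
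By induction, $\psi_s\le2\lambda+\lambda k/2$ for all $s$. Markov's inequality gives
$$\mathrm{MPC}\ge\lambda k-\psi_L\ge\frac k{4T}-1.$$

*Logarithmic terms.* Lemma A.2(iii) gives $\mathrm{MPC}\ge\log(L/9)$, and $S_L\le1$ gives $\mathrm{MPC}\ge\log k$. Also, $A_1$ is empty with probability $(1-1/d_v)^{d_v}\ge1/4$, so $\mathrm{MPC}\ge\log(4/3)$. This last bound absorbs all the additive constants. Averaging the resulting bounds proves the first statement.

*Budgets.* The choice $(\delta,h)=(1,N)$ gives the terms in $N$, and $(\delta,h)=(\Delta+1,0)$ gives those in $\Delta$. Since $\sum_ud_u=2M+N\le4M$, we may take $h=4M/\delta$ for any $\delta\ge1$. Then $\delta=M^{1/5}$ gives $\delta^2+\sqrt h=3M^{2/5}$. Finally, $\delta=(2M/k)^{1/3}\ge1$ gives $\delta^2+h/k=3(2M/k)^{2/3}$. ∎

**Proof of Theorem 4.4.** Let $T=\lceil9\sqrt N/\sigma\rceil\le10\sqrt N/\sigma$. Apply Lemma A.2(ii) to $T$ steps and Lemma A.2(iii) to the next $T$. From any set, the trace survives these $2T$ steps with probability at most $81N/(4\sigma^2T^2)\le1/4$. Hence $\mathrm{MPC}\ge\lfloor L/(2T)\rfloor$, which gives the first bound.

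Next let $T=\lceil18N/(\sigma k)\rceil\le19N/(\sigma k)$ and $\lambda=1/(2T)$, and define $\psi_L$ as above. If $L<T$, Lemma A.5 gives $\psi_L\le2\lambda\le1$. Otherwise, Lemmas A.5 and A.2(ii) applied to the last $T$ steps give $\psi_L\le\lambda k/2$. In both cases $\mathrm{MPC}\ge\lambda k-\psi_L\ge k/(4T)-1$. ∎

### A.4 Keeping the Trace Alive

From now on $H$ is regular with $d_u=d$, so $P$ is symmetric and $p_1=1/d$. Each $P^{2j}$ is positive semidefinite, so all its entries are at most $p_j$. Define, with the sum over ordered pairs,
$$\Gamma_j(A)=\sum_{u,w\in A,\ u\ne w}P^{2j}(u,w).$$

**Lemma A.6 (Doubling).** Let $d\ge8$, $|A_0|=K$ and $1\le T\le K$. Suppose that
$$\frac1K\sum_{j=1}^T\Gamma_j(A_0)+T\beta_T\le\frac18.\tag{3}$$
Then $\mathbb P[|A_T|\ge2K]\ge e^{-2400K/T}$.

*Proof.* We use a change of measure. Put $a=4^{1/T}$, so that $a-1\le3/T$. Under $\mathbb P^*$, open each arc with probability $a/d\le1/2$. Then $\mathbb E^*|A_t|\le a^tK$.

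Given $A_t=A$, let $m=P\mathbf 1_A$. Each node $w$ enters $A_{t+1}$ independently with probability at most $am_w$. Thus
$$\mathbb E^*[\Gamma_j(A_{t+1})\mid A]\le a^2m^\top P^{2j}m\le a^2\big(\Gamma_{j+1}(A)+p_{j+1}|A|\big).$$
Iterating gives, for $t<T$,
$$\mathbb E^*\Gamma_1(A_t)\le a^{2t}\big(\Gamma_{t+1}(A_0)+K\beta_T\big).$$
By the first part of (2), $\mathbb E^*[\,|A_{t+1}|\mid A]\ge a|A|-\frac{a^2}2\Gamma_1(A)$. Using $a^{2T}=16$ and (3), we obtain
$$\mathbb E^*|A_T|\ge4K-\frac12\sum_{t<T}a^{T+t+1}\big(\Gamma_{t+1}(A_0)+K\beta_T\big)\ge3K.$$

By (F3), $\mathbb E^*|A_T|^2\le a^{2T}(K^2+TK)\le32K^2$. Let $E=\{|A_T|\ge2K\}$. Then
$$K\le\mathbb E^*[\,|A_T|\mathbf 1_E]\le\big(32K^2\,\mathbb P^*[E]\big)^{1/2},$$
so $\mathbb P^*[E]\ge1/32$.

To return to $\mathbb P$, reveal in step $t+1$ only the $d|A_t|$ arcs leaving $A_t$. These arcs determine $E$. Each contributes relative entropy at most its $\chi^2$-divergence, which is at most $2(a-1)^2/d$. By the chain rule, the relative entropy of the revealed history under $\mathbb P^*$ with respect to $\mathbb P$ is
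$$D\le\frac{18}{T^2}\sum_{t<T}\mathbb E^*|A_t|\le\frac{72K}T.$$
Data processing gives $\mathbb P^*[E]\log(1/\mathbb P[E])\le D+\log2$. Therefore
$$\log(1/\mathbb P[E])\le32(72K/T+1)\le2400K/T.\qquad∎$$

By (F1), we may discard nodes from the trace when bounding probabilities from below. The lemma can thus be applied repeatedly, each time to a subset of the required size.

**Lemma A.7.** On every regular graph of positive degree, marked retention has $\mathrm{MPC}\le C(\log N+L/\tau)$.

*Proof.* We first show that, for $A_0=\{v\}$ and all $s\ge0$,
$$-\log\mathbb P[A_s\ne\emptyset]\le C(\log\tau+s/\tau).\tag{4}$$
A nonempty set survives one step with probability at least $1-1/e$. This proves (4) when $\tau\le10^4$.

Otherwise, $d^{-2}\le p_2\le\beta_{\tau-1}\le2/\tau$, so $d\ge8$. Let $K_0$ be the power of two in $(\tau/2000,\tau/1000]$, and let $|A|=K\le K_0$. Then $K\beta_K$ and $Kp_2$ are at most $1/500$. We have $\Gamma_j(A)\le K^2p_j$ for $j\ge2$, and
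$$\Gamma_1(A)\le\mathbf 1_A^\top P^2\mathbf 1_A\le\sqrt K\,\big(\mathbf 1_A^\top P^4\mathbf 1_A\big)^{1/2}\le K\sqrt{Kp_2}.$$
For $T=K$, the left side of (3) is thus at most $500^{-1/2}+2/500<1/8$.

Apply Lemma A.6 with $T=K=1,2,4,\dots,K_0/2$, and then $\lceil s/K_0\rceil$ times with $T=K=K_0$. Each application succeeds with conditional probability at least $e^{-2400}$. This proves (4).

Now put $s=\lfloor L/2\rfloor$. Some node $u$ has $x_s(u)\ge\mathbb P[A_s\ne\emptyset]/N$. Since $P$ is symmetric, reversing time shows that an open path from $(u,s)$ to $(v,2s)$ also has probability $x_s(u)$. This event is independent of the first $s$ steps. If $L$ is odd, we require one more self-loop, which has probability $1/d\ge1/N$. Hence
$$\mathrm{MPC}\le3\log N-2\log\mathbb P[A_s\ne\emptyset].$$
Finally, $p_j\ge1/N$ implies $\tau\le\sqrt N+2$, so (4) completes the proof. ∎

**Proof of Theorem 5.1(a).** The lower bound follows from Theorem 4.2.

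For the upper bound, all eigenvalues of $P$ except the top one have absolute value at most $\gamma=(b+1)/\sqrt d$. Suppose first that $\gamma^2\le1/2$. The spectral decomposition and $P^2(u,u)=1/d$ give $p_j\le1/N+\gamma^{2j-2}/d$. They also give $\Gamma_j(A)\le|A|^2/N+\gamma^{2j}|A|$. Therefore
$$\beta_T\le\frac TN+\frac{2(b+1)^2}{d^2},\qquad\frac1{|A|}\sum_{j=1}^T\Gamma_j(A)\le\frac{T|A|}N+\frac{2(b+1)^2}d.\tag{5}$$
From $\tau\beta_\tau\ge1$ we get $1/\tau\le C_b(r^{-2}+N^{-1/2})$. If $\gamma^2>1/2$, the same inequality holds because $r$ is bounded in terms of $b$. Now apply Lemma A.7. ∎

### A.5 The Matching Graphs

**Proof of Theorem 4.3.** Let $b$ be the absolute constant from [2, 3] quoted in §5. Let $R_0$ be a sufficiently large absolute constant.

(a) Put $R=\min\{\sqrt N,M^{2/5},\Delta^2,L\}$. It suffices to achieve $\mathrm{MPC}=O(\log(L+1)+L/R)$.

If $R<R_0$, take a single edge. Its self-loops give $\mathrm{MPC}\le L\log2=O(L/R)$.

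Otherwise, let $r$ be the largest even integer at most $\sqrt R$, and take an $r$-regular $b$-expander on $r^4$ nodes. It has at most $R^2\le N$ nodes, at most $R^{5/2}\le M$ edges and degree at most $\Delta$. Theorem 5.1(a) gives $\mathrm{MPC}=O(\log r+L/r^2)$. This suffices because $r^2\asymp R\le L$.

(b) Put $R=\min\{N/k,(M/k)^{2/3},\Delta^2,k\}$. It suffices to achieve $\mathrm{MPC}=O(\log k+k/R)$.

If $R<R_0$, take the binary tree on $k$ nodes filled level by level, with root $v$. Let $L=\lfloor\log_2k\rfloor$ be its height. In step $t$, require that every node of depth less than $t$ has open arcs to itself and to its children. Then $A_L$ is the whole tree. We have required at most $\sum_{t=1}^L2^{t+1}\le4k$ arcs, each open with probability at least $1/4$. So $\mathrm{MPC}=O(k)=O(k/R)$.

Otherwise, let $r$ be the largest even integer at most $\sqrt R$, and take an $r$-regular $b$-expander on $kr^2$ nodes. It has at most $kR\le N$ nodes, at most $kR^{3/2}\le M$ edges and degree at most $\Delta$.

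Put $T_0=\lfloor\varepsilon r^2\rfloor$. For $K\le k$ and $T\le\min(K,T_0)$, apply (5) with $kr^2$ nodes. It bounds the left side of (3) by
$$2\varepsilon+2\varepsilon(b+1)^2+\frac{2(b+1)^2}d.$$
Choose $\varepsilon$ small and then $R_0$ large, so that this is at most $1/8$, $T_0\ge1$ and $d\ge8$.

Apply Lemma A.6 successively for the powers of two $K<k$, with $T=\min(K,T_0)$. The total depth is less than $2k$. If every application succeeds, the final set has at least $k$ nodes. By Lemma A.1,
$$\mathrm{MPC}\le2400\sum_K\Big(1+\frac K{T_0}\Big)=O(\log k+k/R).\qquad∎$$

### A.6 Vertex-Transitive Graphs

**Proof of Theorem 5.1(b).** The upper bound is Lemma A.7.

For the lower bound, we show that $S_\tau\le1-10^{-4}$ when $A_0$ is a single node. By (F1), this implies $\mathbb P[A_L\ne\emptyset]\le(1-10^{-4})^{\lfloor L/\tau\rfloor}$. Together with $\mathrm{MPC}\ge\log(4/3)$, it proves the claim.

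*Return probabilities.* By transitivity, $P^{2j}(u,u)=p_j=\operatorname{tr}(P^{2j})/N$ for every $u$. The sequence $(p_j)$ is therefore non-increasing and log-convex. Every nonzero entry of $P^2$ is at least $d^{-2}$, so
$$p_2=\sum_wP^2(u,w)^2\ge d^{-2}+d^{-2}(1-1/d)\ge\tfrac32d^{-2}.$$
Hence $p_{j+1}/p_j\ge p_2/p_1\ge3/(2d)$, which gives
$$p_{j+1}-p_j/d\ge p_{j+1}/3.\tag{6}$$

*One step.* Given $A_t=A$, let
$$m=P\mathbf 1_A,\qquad\pi_w=\mathbb P[w\in A_{t+1}\mid A],\qquad\ell(A)=\sum_w(m_w-\pi_w).$$
Thus $\ell(A)$ is the expected decrease in size. Since $m_w\le1$, (2) gives $\Gamma_1(A)\le3\ell(A)$. We also have
$$\pi_w\pi_{w'}\ge m_wm_{w'}-(m_w-\pi_w)m_{w'}-m_w(m_{w'}-\pi_{w'}).$$
By (F3), it follows that
$$\mathbb E[\Gamma_j(A_{t+1})\mid A]\ge m^\top P^{2j}m-p_j\|m\|_2^2-2\ell(A)\|P^{2j}m\|_\infty.$$
The three quantities on the right satisfy
$$m^\top P^{2j}m=\Gamma_{j+1}(A)+p_{j+1}|A|,\qquad\|m\|_2^2=\Gamma_1(A)+\frac{|A|}d,\qquad\|P^{2j}m\|_\infty\le\min(1,p_j|A|).$$
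With (6), we obtain
$$\mathbb E[\Gamma_j(A_{t+1})\mid A]\ge\Gamma_{j+1}(A)+\tfrac13p_{j+1}|A|-\ell(A)\big(3p_j+2\min(1,p_j|A|)\big).\tag{7}$$

*Summing over time.* Let $W_t=\sum_{j=1}^{\tau-t}\Gamma_j(A_t)$, so that $W_0=W_\tau=0$. Sum (7) over $1\le j<\tau-t$, treating $j=1$ separately. Using $\Gamma_1\le3\ell$, $p_1\le1/2$ and $\ell(\emptyset)=0$, we get
$$\mathbb E[W_{t+1}\mid A_t]\ge W_t+\tfrac13\beta_{\tau-t}|A_t|-\ell(A_t)\big(7+5\beta_\tau|A_t|\big).$$
Put $\Lambda=\sum_{t<\tau}\mathbb E\ell(A_t)=1-S_\tau$. Since $(p_j)$ is non-increasing, $\beta_i\ge\frac{i-1}{\tau-1}\beta_\tau$ for $1\le i\le\tau$, and so $\sum_{i=1}^\tau\beta_i\ge\tau\beta_\tau/2$. Taking expectations and summing over $t<\tau$ gives
$$\frac{(1-\Lambda)\,\tau\beta_\tau}6\le7\Lambda+5\beta_\tau\sum_{t<\tau}\mathbb E\big[\ell(A_t)|A_t|\big].\tag{8}$$

*The last sum.* Given $A_t=A$, the conditional mean of $|A_{t+1}|$ is $\mu=|A|-\ell(A)$. It satisfies $\mu^3\le|A|^3-\ell(A)|A|^2$. By (F3), $\mathbb E|A_t|^2\le1+t$. Telescoping the third-moment bound in (F3) therefore gives
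$$\sum_{t<\tau}\mathbb E\big[\ell(A_t)|A_t|^2\big]\le1+\sum_{t<\tau}\big(3(1+t)+1\big)\le4\tau^2.$$
By Cauchy–Schwarz, the sum in (8) is at most $2\tau\sqrt\Lambda$. Dividing (8) by $\tau\beta_\tau\ge1$ yields $1\le43\Lambda+60\sqrt\Lambda$. Hence $\Lambda\ge10^{-4}$, as required. ∎
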